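# The Noise Tolerance of Wreath-Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sverdlov, Springer and Dym found all linear equivariant layers for sets of unaligned symmetric elements. They tested the resulting networks on an anomaly detection task, in which an independent random graph is hidden among $k-1$ noisy, relabeled copies of another. This paper determines how well such networks can do on this task. For fixed architectures in fixed precision, the best limiting accuracy equals the Bayes accuracy of an explicit Gaussian problem with one coordinate per tree. The same holds for sets and weight spaces, and a single non-Siamese map is enough to approach the optimum.

For graphs of density $1/2$ we obtain two sharp noise thresholds, $\eta_1\approx0.67$ and $\eta_2\approx1.22$. Below $\eta_1$, three graphs suffice. Between the thresholds, the accuracy tends to one only as $k$ grows. From $\eta_2$ on, it tends to zero as $k$ grows. The impossibility result is unconditional and persists up to width $o(n/\log n)$ on $n$ nodes, provided that the non-Siamese layers carry boundedly many bits. We show that neither restriction can be dropped.

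## 1 Introduction

Many learning problems take as input several objects, each with its own arbitrary labeling. If a group $\mathcal G$ relabels one object in a space $\mathcal V$, then the symmetry group of a set of $k$ objects is the wreath product $\mathcal G\wr S_k$. Sverdlov et al. (2025) showed that every linear layer with this symmetry is a Siamese layer plus a combination of $s^2$ non-Siamese maps, where $s$ is the multiplicity of the trivial representation in $\mathcal V$. Their architecture, SchurNet, uses these maps. The earlier DSS architecture has only one of them (Maron et al., 2020; Wang et al., 2020).

Their first experiment asks for the anomalous member of a set of noisy random graphs. At noise level $\eta=0.1$ they report accuracy 97% for SchurNet and 92% for DSS. Since the list of layers is complete, it is natural to ask how much noise any network built from it can tolerate. The usual theory of expressive power does not answer this. Noise makes all nodes distinguishable, so the Weisfeiler–Leman test separates almost all inputs.

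In this paper, we answer the question for finite-precision networks as the number of nodes grows. Our contributions are as follows:

- We compute the optimal accuracy for every $k\ge3$ and every $\eta>0$, for sets, graphs and weight spaces. Networks of constant size with one DSS layer approach it (Theorem 4.1).
- We show that this accuracy has up to three regimes, and find the thresholds and the exponents in $k$ (Theorem 5.1).
- We show that for graphs the bound can be beaten at linear width. It can also be beaten at polynomially smaller width if the non-Siamese layers are unrestricted (Theorem 6.1).

## 2 Related work

**Expressive Power.** Second-order invariant graph networks (Maron et al., 2019) cannot count cycles in the worst case (Chen et al., 2020). Weight space networks (Navon et al., 2023) are universal under mild assumptions on the input (Dayan et al., 2026). Communication complexity gives size bounds for message passing (Loukas, 2020) and for set networks (Bhattacharyya, 2026). Dan (2026) studies the limits of tree statistics in two-sample testing. None of these works determines the accuracy attainable on the present task.

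**Correlated Random Graphs.** Mao et al. (2024) detect correlation $\rho$ between two graphs by counting signed trees, whenever $\rho^2$ exceeds Otter's constant. Our construction adapts their statistic and their use of color coding (Alon et al., 1995). Nerem et al. (2026) implement color coding by message passing. Barriers at Otter's constant are known for local tests (Ganassali et al., 2024) and for low-degree polynomials (Ding et al., 2023) on sparse graphs.

Dense graphs have no such barrier, since counts of larger subgraphs detect any constant correlation (Barak et al., 2019). The thresholds we find are therefore properties of the architecture. For many graphs, Even and Ganassali (2025) use the fact that revealing the common parent raises the correlation from $\rho$ to $\sqrt\rho$. The same fact underlies our second threshold.

**Communication Lower Bounds.** Lemma B.1 follows an idea from the Gap-Hamming problem: an inner product cannot concentrate on a large rectangle (Chakrabarti and Regev, 2012; Vidick, 2012). We combine it with a trace computation of the kind used for graph matrices (Ahn et al., 2016).

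## 3 Preliminaries

Fix finitely many *types*, with $n$ nodes of each type, and let $\mathcal G$ permute the nodes within each type. The representation $\mathcal V$ is a direct sum of a fixed list of $s$ *blocks*. A vector block has one entry for each node of a given type. A matrix block has one entry for each ordered pair of distinct nodes of two given types, which may coincide. Every type has at least one vector block. Our examples are the following.

1. **Sets.** The space $\mathbb R^{n\times d}$ has one type and $d$ vector blocks.
2. **Graphs.** The space $\mathbb R^{n\times n}$ has one type, one vector block (the diagonal) and one matrix block.
3. **Weight spaces.** Take an MLP of depth $M$ with hidden widths $n$, fixed input and output dimensions, and no output bias. The types are the hidden layers. The hidden biases, the columns of $W_1$ and the rows of $W_M$ are vector blocks, and $W_2,\dots,W_{M-1}$ are matrix blocks.

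**Layers.** Let $V\in\mathcal V^w$ be a feature with $w$ channels, and let $\operatorname{tot}(V)\in\mathbb R^{sw}$ list its block sums. In an equivariant map, the coefficient joining two entries depends only on their blocks, their channels, and which of their nodes coincide. Hence the affine equivariant maps are exactly those with the following property.

> **(P)** Each output entry is an affine function, depending only on its block and channel, of the input entries on the same pair of nodes, the input entries on its individual nodes, the row and column sums at its nodes, and $\operatorname{tot}(V)$.

**Networks.** A network has width $w$, depth $L\ge1$, precision $b$ and bandwidth $\beta$. An *activation* is any measurable map $\sigma:\mathbb R\to\mathbb Z\cap[-2^b,2^b]$, and it may vary with the layer and channel. On input $(X_1,\dots,X_k)\in\mathcal V^k$, each channel of $V^0_\ell$ has the form $\sigma(cX_\ell+c')$, applied entrywise. Then

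$$
V^{t+1}_\ell=\sigma\Big(\hat L_t(V^t_\ell)+N_t\sum_{m=1}^kQ_t\big(\operatorname{tot}(V^t_m)\big)\Big),\qquad 0\le t<L. \tag{1}
$$

Here $\hat L_t$ is affine and equivariant, and $N_t$ is a linear map into the features that are constant on blocks. The rounding map $Q_t:\mathbb R^{sw}\to\mathbb R^{sw}$ is any map with at most $2^{\beta_t}$ values. Object $\ell$ receives the real score $Q_L(\operatorname{tot}(V^L_\ell))$, where $Q_L$ has at most $2^{\beta_L}$ values. The network returns the highest-scoring object, with ties broken uniformly. The *bandwidth* is $\beta=\sum_{t=0}^L\beta_t$. All weights and maps may depend on $n$.

Without rounding, the argument of $\sigma$ in (1) is the general wreath-equivariant layer of Sverdlov et al. (2025, Theorem 5.2), with a bias. A fixed SchurNet that accumulates sums exactly, and stores its inputs, activations and non-Siamese block sums in a fixed floating-point format, has $w,L,b,\beta=O(1)$. Our constructions use the *rounded ReLU*

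$$\sigma(x)=\min(\max(\lfloor x\rfloor,0),2^b).$$

The *DSS map* sums a channel over all entries of all objects and sends the result to every entry.

**The task.** Fix $k\ge3$, $p\in(0,1)$ and $\eta>0$. Let $A,A'\in\mathcal V$ have independent Bernoulli($p$) entries, and let $J$ be uniform in $[k]$. The input is

$$X_\ell=g_\ell\cdot A+\eta E_\ell\quad(\ell\ne J),\qquad X_J=A'+\eta E_J,$$

where the $g_\ell\in\mathcal G$ are uniform and the $E_\ell$ are standard Gaussian, all independent. *Accuracy* is the probability of returning $J$. For graphs this is the model of Sverdlov et al. (2025).

Write $X=A+\eta E$ for a single noisy object, and put $\bar A=(A-p)/\sqrt{p(1-p)}$. For each entry $x$ define

$$\rho=\mathbb E\big(\mathbb E[\bar A_x\mid X_x]\big)^2\in(0,1),\qquad Z_x=\rho^{-1/2}\,\mathbb E[\bar A_x\mid X_x].$$

The entries of $Z$ are independent, identically distributed, bounded, centered and of variance one. The parameter $\rho$ decreases from $1$ to $0$ as $\eta$ increases.

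**Patterns.** A *pattern* $H$ is a finite set of entries, up to type-preserving relabeling. It has $e(H)$ entries, which touch $v(H)$ nodes. Its *graph* is the simple graph on these nodes that joins two nodes if an entry of $H$ lies on that pair. Connectedness and cycles refer to this graph. Let $\mathcal C$ be the set of nonempty connected patterns, and let $\mathcal T\subseteq\mathcal C$ be the set of *trees*, those without a cycle.

If $H$ has $N_H$ copies, its *signed count* is

$$f_H(Z)=N_H^{-1/2}\sum_{S\cong H}Z^S,\qquad Z^S=\prod_{x\in S}Z_x.$$

The signed counts are orthonormal. Put $F=(f_\Gamma)_{\Gamma\in\mathcal C}$. If $H$ has $m_\Gamma$ components isomorphic to $\Gamma$, let

$$h_H(y)=\prod_{\Gamma\in\mathcal C}\mathrm{He}_{m_\Gamma}(y_\Gamma)\big/\sqrt{m_\Gamma!}.$$

These Hermite products, including $h_\emptyset=1$, form an orthonormal basis for the standard Gaussian measure on $\mathbb R^{\mathcal C}$. For ordinary graphs the next lemma is classical (Janson, 1994). Appendix A proves it in our setting.

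**Lemma 3.1.** *As $n\to\infty$, $F(Z)$ converges in distribution to a standard Gaussian sequence, and $\|f_H(Z)-h_H(F(Z))\|_2\to0$ for each $H$. The same holds with $\bar A$ in place of $Z$.*

## 4 Computing the optimal accuracy

We first describe the limiting problem. Let $\xi_\Gamma$ and $\zeta_{\ell,\Gamma}$ be independent standard Gaussians, put $r_\Gamma=\rho^{e(\Gamma)}$, and define

$$Y_{\ell,\Gamma}=\sqrt{r_\Gamma}\,\xi_\Gamma+\sqrt{1-r_\Gamma}\,\zeta_{\ell,\Gamma}\quad(\ell\ne J),\qquad Y_{J,\Gamma}=\zeta_{J,\Gamma}. \tag{2}$$

For $\mathcal F\subseteq\mathcal C$, let $\operatorname{Acc}_k(\mathcal F)$ be the largest probability of guessing $J$ from the coordinates indexed by $\mathcal F$. Write $\operatorname{Acc}_k=\operatorname{Acc}_k(\mathcal T)$.

**Theorem 4.1.** *Fix the list of blocks and the parameters $k,p,\eta$, and let $n\to\infty$.*

*(a) Every sequence of networks with $\beta=O(1)$ and $wL(b+\log n)=o(n)$ has accuracy at most $\operatorname{Acc}_k+o(1)$.*

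*(b) For each $\varepsilon>0$ there are constants $w,L,b,\beta$ such that, for all large $n$, some rounded ReLU network with these parameters has accuracy at least $\operatorname{Acc}_k-\varepsilon$. It has one non-Siamese layer, which uses only the DSS map.*

### 4.1 The Gaussian limit

Our first step shows that any invariant statistic with boundedly many values can be simulated in the experiment (2).

**Lemma 4.2.** *Let $\tau_n$ be invariant measurable maps from $\mathcal V$ to a fixed finite set $\Omega$. Suppose that $(\tau_n(X),F(Z))$ converges in distribution to $(\tau,Y)$, and put $\mu_\omega(Y)=\mathbb P(\tau=\omega\mid Y)$. Then*

$$c^{(n)}_{\omega,H}:=\mathbb E\big[1_{\{\tau_n(X)=\omega\}}f_H(Z)\big]\longrightarrow c_{\omega,H}:=\mathbb E[\mu_\omega(Y)h_H(Y)]. \tag{3}$$

*Moreover, $(J,\tau_n(X_1),\dots,\tau_n(X_k))$ converges in distribution to $(J,\omega_1,\dots,\omega_k)$, where the $\omega_\ell$ are drawn independently from the distributions $\mu(Y_\ell)$.*

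*Proof.* Lemma 3.1 and uniform integrability give (3). By invariance we may take every $g_\ell$ to be the identity.

Let $u_\omega(A)=\mathbb P(\tau_n(X)=\omega\mid A)$. The monomials $\bar A^S$ form an orthonormal basis for functions of $A$, and $\mathbb E[\bar A^S\mid X]=\rho^{|S|/2}Z^S$. Since $\tau_n$ is invariant, this gives

$$u_\omega(A)=\sum_H\rho^{e(H)/2}c^{(n)}_{\omega,H}f_H(\bar A).$$

In the experiment (2), Mehler's formula gives, for a row $\ell\ne J$,

$$U_\omega(\xi):=\mathbb E[\mu_\omega(Y_\ell)\mid\xi]=\sum_H\rho^{e(H)/2}c_{\omega,H}h_H(\xi).$$

By Bessel's inequality, the terms with $e(H)>D$ have total squared norm at most $\rho^D$ in both series. The finitely many other terms converge jointly, by (3) and Lemma 3.1. Hence $(u_\omega(A))_\omega$ converges in distribution to $(U_\omega(\xi))_\omega$. These variables lie in $[0,1]$, so

$$\mathbb P\big(\tau_n(X_\ell)=\omega_\ell\ \forall\ell\mid J=j\big)=\mathbb E[u_{\omega_j}]\;\mathbb E\prod_{\ell\ne j}u_{\omega_\ell}\longrightarrow\mathbb E[U_{\omega_j}]\;\mathbb E\prod_{\ell\ne j}U_{\omega_\ell}.$$

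The right side is the corresponding probability in the experiment (2). ∎

### 4.2 The impossibility result

Divide the unordered pairs of nodes between two parties. Each party sees the entries of $X$ on its own pairs, and both see the vector blocks. A statistic $\tau(X)$ has *cost* at most $C$ if, for every such division, there is a deterministic protocol of at most $C$ bits whose transcript, together with the vector blocks, determines $\tau(X)$. Appendix B proves the following.

**Proposition 4.3.** *If $H$ contains a cycle and $\tau$ has cost at most $C$, then*

$$\big\|\mathbb E[f_H(Z)\mid\tau(X)]\big\|_2^2\le K\,\frac{\sqrt{C+1}}{n},$$

*where $K$ depends only on $H$, $p$ and $\eta$.*

*Proof of Theorem 4.1(a).* The sequence of broadcast sums in (1) takes at most $2^{k\beta}$ values. For each candidate sequence, run (1) on a single object $X$ with these sums substituted, and record the outputs of $Q_0,\dots,Q_L$. Let $\tau_n(X)$ be the list of all these records. It is invariant and takes a bounded number of values. By induction on the layer, $\tau_n(X_1),\dots,\tau_n(X_k)$ determine the true broadcast sums, and hence the scores.

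Two parties can simulate one run as follows. At each layer, each party announces its share of every row sum and column sum. These are $O(nw)$ integers of absolute value at most $n2^b$. By (P), each party can then update the features on its own pairs and on the vector blocks. So $\tau_n$ has cost

$$O\big(2^{k\beta}\,nwL(b+\log n)\big)=o(n^2).$$

Pass to a subsequence on which the accuracy tends to its upper limit. By tightness we may assume that Lemma 4.2 applies. Proposition 4.3 gives $c_{\omega,H}=0$ whenever $H$ has a cycle. Thus the Hermite expansion of $\mu_\omega$ involves only tree coordinates. The limiting symbols $\omega_1,\dots,\omega_k$ can therefore be generated from $(Y_{\ell,T})_{\ell\in[k],T\in\mathcal T}$ and independent randomness, so no rule based on them has accuracy above $\operatorname{Acc}_k$. Finally, convergence in distribution on a finite set is convergence in total variation. ∎

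The proof does not use that the function in (P) is affine. It therefore also covers further rounding inside the Siamese layers.

### 4.3 A matching network

**Proposition 4.4.** *For each tree $T$ and each $\delta>0$, there is a Siamese rounded ReLU network of constant width, depth and precision such that, for all large $n$, a linear function of its final block sums is within $\delta$ of $f_T(Z)$ in $L^2$.*

The construction is given in Appendix C. It needs no random features, since it extracts its randomness from the input noise.

*Proof of Theorem 4.1(b).* By martingale convergence, there are a finite set $\mathcal F\subseteq\mathcal T$ and a finite grid partition of $\mathbb R^{\mathcal F}$ such that the Bayes rule based on the cells of the $k$ rows in (2) has accuracy at least $\operatorname{Acc}_k-\varepsilon/3$. Let $\tau_n(X)$ be the cell of $(f_T(Z))_{T\in\mathcal F}$. Cell boundaries have Gaussian measure zero. By Lemmas 3.1 and 4.2, the same rule applied to the $\tau_n(X_\ell)$ has accuracy at least $\operatorname{Acc}_k-2\varepsilon/3$ for large $n$.

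Apply Proposition 4.4 with $\delta$ small, followed by the operations at the start of Appendix C. This gives a Siamese network that finds $\tau_n(X)$ with probability at least $1-\varepsilon/(3k)$ and writes it at every entry as a one-hot vector.

One DSS layer now produces the histogram of the $k$ cells. Its inputs take boundedly many values, so the bandwidth is bounded. By symmetry, whether object $\ell$ maximizes the posterior is a function of its own cell and the histogram. Use this indicator as its score. ∎

## 5 Noise thresholds

Next, we evaluate $\operatorname{Acc}_k$. Let $t_e$ be the number of trees with $e$ entries, and let $\alpha$ be the radius of convergence of $\sum_et_ex^e$. If there is no matrix block, then $\mathcal T$ is finite and $\alpha=\infty$. Otherwise, as Appendix D shows,

$$0<\alpha<1,\qquad t_e=\alpha^{-e+o(e)},\qquad\sum_et_e\alpha^e<\infty. \tag{4}$$

**Theorem 5.1.** *The following hold, with $o(1)$ referring to $k\to\infty$.*

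1. *If $\rho>\sqrt\alpha$, then $\operatorname{Acc}_k=1$ for all $k\ge3$.*
2. *If $\alpha<\rho\le\sqrt\alpha$, then $\operatorname{Acc}_k<1$ for all $k\ge 3$, and*
$$1-\operatorname{Acc}_k=\exp\big(-k^{\theta+o(1)}\big),\qquad\theta=\frac{\log\alpha}{\log\rho}-1\in(0,1].$$
3. *If $\rho\le\alpha$, then $\operatorname{Acc}_k=k^{-\frac{1-\rho}{1+\rho}+o(1)}$.*

*Proof.* Let $P_j$ be the law of the tree coordinates given $J=j$, and let $B=\int\sqrt{dP_1\,dP_2}$. A union bound and the inequality $\int\min(dP_1,dP_2)\ge B^2/2$ give

$$\frac{B^2}{2k}\le1-\operatorname{Acc}_k\le kB. \tag{5}$$

The affinity $B$ is a product over trees. Consider one tree, with $r=r_T$, and condition on rows $3,\dots,k$. Under both hypotheses, the anomalous row has law $N(0,1)$. The other row has law $N(\sqrt q\,U,1-q)$, where $U$ is a standard Gaussian function of the conditioned rows and

$$q=\frac{(k-2)r^2}{1+(k-3)r},\qquad\tfrac16\min(r,kr^2)\le q\le\min(r,kr^2).$$

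So this tree contributes the factor

$$\mathbb E\left[\frac{2\sqrt{1-q}}{2-q}\exp\Big(-\frac{qU^2}{2(2-q)}\Big)\right]=\sqrt{\frac{1-q}{1-q/2}}.$$

Since $q\le\rho$, it follows that, up to constants depending only on $\rho$,

$$-\log B\asymp S_k:=\sum_et_e\min(\rho^e,k\rho^{2e}). \tag{6}$$

If $\rho^2>\alpha$, then $S_k=\infty$, which proves part 1.

For part 2, note that $\min(\rho^e,k\rho^{2e})\le k^\theta\rho^{(1+\theta)e}=k^\theta\alpha^e$. Hence $S_k=O(k^\theta)$ by (4). The single term $e=\lceil\log k/\log(1/\rho)\rceil$ is $k^{\theta+o(1)}$. Now apply (5).

For part 3, reveal $\xi$ and restrict to finitely many trees. Let $W$ be the density of an anomalous row with respect to a non-anomalous row, given $\xi$. Take expectations with all rows non-anomalous. For $t>1$, the accuracy is at most

$$\frac1k\,\mathbb E\max_\ell W(Y_\ell)\le k^{1/t-1}\,\mathbb E\Big[\mathbb E[W^t\mid\xi]^{1/t}\Big].$$

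When $tr<1$, a tree contributes to $\mathbb E[W^t\mid\xi]$ the factor

$$(1-r)^{t/2}(1-tr)^{-1/2}\exp\Big(\frac{t(t-1)r\,\xi_T^2}{2(1-tr)}\Big).$$

If $(2t-1)\rho<1$, the $t$-th root of this factor has mean $1+O(r)$, uniformly in $r\le\rho$. Since $\sum_Tr_T<\infty$, the product of these means is bounded independently of the finite set of trees. Thus $\operatorname{Acc}_k=O(k^{1/t-1})$. Letting $t\uparrow(1+\rho)/(2\rho)$ gives the upper bound.

For the lower bound, take a tree $T$ with one entry and return the row with the largest $Y_{\ell,T}$. This succeeds if

$$\max_{\ell\ne J}\zeta_{\ell,T}\le\sqrt{2\log k}\qquad\text{and}\qquad\zeta_{J,T}-\sqrt\rho\,\xi_T>\sqrt{2(1-\rho)\log k}.$$

These events are independent, with probabilities $1-o(1)$ and $k^{-(1-\rho)/(1+\rho)+o(1)}$. ∎

**Examples.** We return to the three spaces of Section 3.

1. **Sets.** Here $\alpha=\infty$, so every noise level lies in the third regime.

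2. **Graphs.** An edge of a tree carries one arc in either direction, or both arcs, and a node may carry a loop. Rooted trees with one extra dangling edge at the root therefore have the generating function
$$P(x)=x(2+x)(1+x)\exp\sum_{j\ge1}P(x^j)/j.$$
The constant $\alpha$ is determined by $P(\alpha)=1$ (Appendix D), and numerically $\alpha\approx0.146$. For $p=1/2$ we have $\rho=\mathbb E\tanh(\lambda+\sqrt\lambda\,U)$, where $\lambda=1/(4\eta^2)$ and $U\sim N(0,1)$. The thresholds $\rho=\sqrt\alpha$ and $\rho=\alpha$ correspond to $\eta_1\approx0.67$ and $\eta_2\approx1.22$.

3. **Weight spaces.** With one hidden layer we are in the case of sets. For $M\ge3$, let $\nu_m$ be the number of vector blocks of hidden layer $m$. Then $\alpha$ is the common radius of convergence of the series counting trees rooted in layer $m$,
$$R_m(x)=(1+x)^{\nu_m}\exp\sum_{j\ge1}\frac{x^j}{j}\big(R_{m-1}(x^j)+R_{m+1}(x^j)\big),$$
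where $1\le m<M$ and $R_0=R_M=0$. All three regimes occur.

## 6 Beyond trees

Both hypotheses of Theorem 4.1(a) are needed, and the bound on the width is optimal up to a factor of $\log n$.

**Theorem 6.1.** *Let $\mathcal V$ be the space of graphs, and fix $k,p,\eta$.*

*(a) If $\operatorname{Acc}_k<1$, there are $\varepsilon>0$ and rounded ReLU networks with $w=O(n)$, $b=O(\log n)$ and $L,\beta=O(1)$ whose accuracy is at least $\operatorname{Acc}_k+\varepsilon$ for large $n$.*

*(b) For each $\varepsilon>0$ there are networks with $w,\beta=O(n^{1-\rho+\varepsilon})$, $b=O(\log n)$ and $L=O(1)$ whose accuracy tends to one.*

The proof is in Appendix E. In part (b), a rounded ReLU encoder extracts a small subgraph on nodes of extreme degree. A lookup-table activation then compares these subgraphs by exhaustive search. Theorem 4.1(a) allows such activations, but this network is not computationally efficient.

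**Conclusion.** We determined the limiting accuracy of finite-precision wreath-equivariant networks on the anomaly detection task. In this limit the full family of $s^2$ non-Siamese maps does no better than the DSS map, while the number of bits these maps carry can change the answer completely. Our results let $n\to\infty$ at fixed $k$ and do not address training, so they are compatible with the measured advantage of SchurNet over DSS. We do not know whether the bound $\operatorname{Acc}_k$ also holds for constant-size ReLU networks in exact real arithmetic, whose bandwidth is unbounded.

## Appendix A. Limits of signed counts

*Proof of Lemma 3.1.* Summing over injective type-preserving maps $\varphi$ of the nodes of $H$, we have

$$f_H=(1+o(1))\operatorname{aut}(H)^{-1/2}n^{-v(H)/2}\sum_\varphi Z^{\varphi(H)}.$$

Expand $\mathbb E\prod_jf_{H_j}$, and put $v=\sum_jv(H_j)$. A tuple of embeddings contributes only if each entry it uses is covered at least twice. Then each node it uses is covered at least twice. There are $O(n^{(v-1)/2})$ such tuples that cover some node three or more times, and these are negligible.

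In the remaining tuples, each node and each entry is covered exactly twice, and the expectation is one. The two embeddings that cover an entry also cover its nodes. So the components of the $H_j$ are matched in isomorphic pairs, never within the same $H_j$.

Each matching arises from $(1+o(1))n^{v/2}\prod\operatorname{aut}(\Gamma)$ tuples, with one factor per pair. Since $\operatorname{aut}(H)=\prod_\Gamma m_\Gamma!\operatorname{aut}(\Gamma)^{m_\Gamma}$, the moment tends to the number of matchings divided by $\prod_{j,\Gamma}\sqrt{m_\Gamma(H_j)!}$. By Wick's formula this is $\mathbb E\prod_jh_{H_j}(\xi)$.

The method of moments gives the first claim, and expanding $\mathbb E(f_H-h_H(F))^2$ gives the second. We used only that the entries are independent, bounded, centered and of variance one, so the proof applies to $\bar A$. ∎

## Appendix B. Counts that contain a cycle

**Lemma B.1.** *Two parties have independent inputs, which determine vectors $\mathbf a$ and $\mathbf b$. Each vector has independent centered coordinates of variance one, bounded by $K_0$. Let $\Pi$ be the transcript of a deterministic protocol of at most $C$ bits. Then, for every matrix $M$,*

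$$\mathbb E\big(\mathbb E[\mathbf a^TM\mathbf b\mid\Pi]\big)^2\le K\sqrt{C+1}\,\|MM^T\|_F,$$

*where $K$ depends only on $K_0$.*

*Proof.* The value of $K$ may change from line to line. Fix a transcript. It corresponds to a rectangle $R\times R'$, whose sides have probabilities $\exp(-h)$ and $\exp(-h')$. Let $\bar{\mathbf a}$ and $\Sigma$ be the mean and covariance of $\mathbf a$ given $R$. Let $D$ be the positive part of $I-\Sigma$, so that $0\preceq D\preceq I$ and $I-D\preceq\Sigma$. Then

$$\|D\|_F^2=\operatorname{tr}\big(D(I-\Sigma)\big)=\mathbb E[\operatorname{tr}D-\mathbf a^TD\mathbf a\mid R]+\bar{\mathbf a}^TD\bar{\mathbf a}. \tag{7}$$

Since $\|D\|_{\rm op}\le1$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives $c=c(K_0)>0$ such that, without conditioning,

$$\mathbb P\big(|\mathbf a^TD\mathbf a-\operatorname{tr}D|>u\big)\le2\exp\big(-c\min(u^2/\|D\|_F^2,\,u)\big).$$

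Conditioning on $R$ multiplies probabilities by at most $\exp(h)$. Integrating the tail bounds the first term on the right of (7) by $K(\|D\|_F\sqrt{h+1}+h+1)$. The same argument with Hoeffding's inequality, in the direction of $\bar{\mathbf a}$, gives $\|\bar{\mathbf a}\|^2\le K(h+1)$. Solving the resulting quadratic inequality yields $\|D\|_F\le K\sqrt{h+1}$.

Define $\Sigma'$ and $D'$ in the same way for $\mathbf b$. The two vectors are independent on the rectangle, so

$$
\begin{aligned}
\operatorname{Var}(\mathbf a^TM\mathbf b\mid R\times R')&\ge\operatorname{tr}(M^T\Sigma M\Sigma')\\
&\ge\operatorname{tr}\big(M^T(I-D)M(I-D')\big)\\
&\ge\|M\|_F^2-(\|D\|_F+\|D'\|_F)\,\|MM^T\|_F.
\end{aligned}
$$

The average of $h+h'$ over transcripts is the entropy of $\Pi$, which is at most $C\log2$. Without conditioning, $\mathbf a^TM\mathbf b$ has mean zero and variance $\|M\|_F^2$. The claim follows from the law of total variance and Jensen's inequality. ∎

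**Colored counts.** Name the nodes of $H$ by $1,\dots,v$, and let $\kappa$ color all nodes of the input by $[v]$. Let $I_a$ be the set of nodes that have color $a$ and the type of $a$. These sets are disjoint and have size at most $n$.

For $i\in I_a$ and $j\in I_c$, let $\phi_a(i)$ and $\phi_{ac}(i,j)$ be the products of the entries of $Z$ that correspond to the entries of $H$ on the node $a$ and on the edge $ac$. An empty product equals one. Put

$$f^\kappa_H=n^{-v/2}\sum_{\varphi\in I_1\times\dots\times I_v}\ \prod_a\phi_a(\varphi_a)\prod_{\text{edges }ac}\phi_{ac}(\varphi_a,\varphi_c).$$

The monomials in this sum are distinct. A uniform coloring retains each embedding with probability $v^{-v}$. Hence

$$\|f_H^\kappa\|_2\le1,\qquad\mathbb E_\kappa f^\kappa_H=\gamma_nf_H,\qquad\gamma_n\to v^{-v}\sqrt{\operatorname{aut}(H)}. \tag{8}$$

*Proof of Proposition 4.3.* By (8) and convexity, it suffices to prove the bound for $f_H^\kappa$, uniformly in $\kappa$. Let $x,y,z$ be consecutive nodes on a cycle of $H$. Give the pairs between $I_x$ and $I_y$ to the first party, and all other pairs to the second. Condition on all entries except those between $I_x$ and $I_y$ and those between $I_y$ and $I_z$. Then

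$$f^\kappa_H=\mathbf a^TM\mathbf b,\qquad\mathbf a=(\phi_{xy}(i,j))_{i,j},\qquad\mathbf b=(\phi_{yz}(j,l))_{j,l},$$

where $M$ depends only on the conditioned entries. These entries and the transcript determine $\tau$. By Lemma B.1, it remains to show that $\mathbb E\|MM^T\|_F^2=O(n^{-2})$.

Expand $\|MM^T\|_F^2=\operatorname{tr}\big((MM^T)^2\big)$. The result is $n^{-2v}$ times a sum of bounded terms indexed by embeddings $\varphi^1,\dots,\varphi^4$. For each node $a$ of $H$, partition $\{1,2,3,4\}$ according to the values of $\varphi^1_a,\dots,\varphi^4_a$. The partition at $y$ has one class. The partition at $x$ is $14|23$ or has one class, and the partition at $z$ is $12|34$ or has one class.

In a term with nonzero expectation, no entry appears exactly once. So no partition has a singleton, and each has at most two classes. For the same reason, the two ends of an edge other than $xy$ and $yz$ cannot carry different pairings.

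The rest of the cycle is a path from $x$ to $z$ that avoids $y$. If every node on this path carried a pairing, then $x$ and $z$ would carry the same one, which is impossible. So some node other than $y$ has only one class. This leaves $O(n^{2v-2})$ terms, as required. ∎

## Appendix C. Counting trees with the rounded ReLU

We use two operations. First, if $x$ is a pre-activation and $y=\sigma(x-c+1)$, then

$$1_{\{x\ge c\}}=y-\sigma(y-1).$$

So two layers compute any right-continuous step function with finitely many steps.

Second, a fixed number of bounded integer features can be encoded linearly as one bounded nonnegative integer $m$. For $b$ large enough,

$$1_{\{m=c\}}=\sigma(m-c+1)-2\sigma(m-c)+\sigma(m-c-1).$$

So any real function of these features is a linear combination of channels of the next layer. Features can be copied between layers, because $\sigma$ fixes its range.

*Proof of Proposition 4.4.* Apply to each entry of $X$ its distribution function, obtaining a uniform variable $U_x$. Let $\tilde Z_x$ be the conditional expectation of $Z_x$ given the first $d$ binary digits of $U_x$. This is a centered step function of $X_x$, and its variance $\lambda_d$ tends to one as $d$ grows. By orthogonality,

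$$\|f_T(Z)-f_T(\tilde Z)\|_2^2=1-\lambda_d^{e(T)}.$$

Fix $d$ large and work with $\tilde Z$ from now on. If $T$ has one node, then the two operations and a block sum give $f_T(\tilde Z)$ exactly. So assume that $v=v(T)\ge2$.

Choose one vector entry $x$ at each node, using the same block within a type. The fractional parts of the numbers $2^dU_x$ are independent, uniform, and independent of $\tilde Z$. Cutting $[0,1)$ into $v^m$ equal intervals yields $m$ independent uniform colorings, computed by step functions. By (8), the average of the $m$ colored counts is within $m^{-1/2}$ of $\gamma_nf_T(\tilde Z)$ in $L^2$. It therefore suffices to approximate $f_T^\kappa$, uniformly in $\kappa$.

Delete an edge $xy$ of $T$, and root the two remaining parts at $x$ and $y$. For $i\in I_a$ and each child $c$ of $a$, define recursively

$$z_c(i)=n^{-1/2}\sum_{j\in I_c}\phi_{ac}(i,j)\,u_c(j),\qquad u_a(i)=\phi_a(i)\prod_{c\text{ child of }a}z_c(i).$$

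Then

$$f_T^\kappa=n^{-1}\sum_{i\in I_x,\,j\in I_y}\phi_{xy}(i,j)\,u_x(i)\,u_y(j). \tag{9}$$

The network runs this recursion, but it clips each $z_c(i)$ to $[-R,R]$ and rounds it down to a multiple of $1/R$, where $R$ is a large integer. Call the results $\hat z_c(i)$ and $\hat u_a(i)$. Every product is now a function of boundedly many finite-valued features, and every sum is a row, column or block sum. So the network has constant size.

The multipliers $\phi_{ac}(i,j)$ are bounded, centered and mutually independent. They are also independent of all $u_c(j)$ and $\hat u_c(j)$. The factors of $u_a(i)$ depend on disjoint sets of entries, and their rounded versions depend on the same sets. By induction, the exact variables have bounded fourth moments.

Clipping an exact variable $z$ changes it by at most $\|z\|_4^2/R$ in $L^2$. Orthogonality of the summands then gives

$$\|\hat z_c(i)-z_c(i)\|_2\le\max_j\|\hat u_c(j)-u_c(j)\|_2+O(1/R).$$

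Using the independence of the factors, a second induction shows that all errors are $O(1/R)$, uniformly in $n$ and $\kappa$.

In (9), the multipliers $\phi_{xy}(i,j)$ make the error terms orthogonal. There are at most $n^2$ of them, each of norm $O(1/R)$. So the total error is $O(1/R)$. ∎

## Appendix D. The number of trees

We prove (4) by the method of Otter (1948). A tree with $e$ entries has at most $e+1$ nodes, and its nodes and edges have boundedly many possible decorations. So $t_e$ grows at most exponentially, and $\alpha>0$. Types that meet no matrix block contribute finitely many trees, and we ignore them.

Let $R_m(x)=\sum_er_{m,e}x^e$ count trees rooted at a node of type $m$, including the bare root. For $e\ge1$ we have $t_e\le\sum_mr_{m,e}\le(e+1)t_e$.

Fix a matrix block joining type $m$ to a type $m'$. Any multiset of rooted trees of type $m$ can be hung from a new root of type $m$, by two-edge paths through nodes of type $m'$. Different multisets give different rooted trees. Hence

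$$R_m(x)\ge\exp\big(x^2R_m(x)\big)\qquad(0<x<\alpha).$$

The inequalities $\exp(y)>2y$ and $\exp(y)\ge y^2/2$ give $x^2<1/2$ and $R_m(x)\le2x^{-4}$. Thus $\alpha<1$, and the series converge at $\alpha$ by monotone convergence.

Given $e$ and a large $N$, put $j=\lfloor N/(e+2)\rfloor$. Take a path with $N-je$ single-entry edges, whose types alternate between $m$ and $m'$. Attach rooted trees with $e$ entries to its first $j$ nodes of type $m$. The resulting tree and the two ends of the path determine the attached trees, so $t_N\ge r_{m,e}^{\,j}/(N+1)^2$. Therefore

$$\liminf_Nt_N^{1/N}\ge\sup_{m,e}r_{m,e}^{1/(e+2)}\ge1/\alpha,$$

which completes the proof of (4).

For graphs, the equation in Section 5 reads $P\exp(-P)=z(x)$, where

$$z(x)=x(2+x)(1+x)\exp\sum_{j\ge2}P(x^j)/j.$$

This series has nonnegative coefficients and converges for $x<\sqrt\alpha$. Lagrange inversion gives $P=\sum_{j\ge1}j^{j-1}z^j/j!$. The last series has radius $\exp(-1)$ and equals one there. Hence $z(\alpha)=\exp(-1)$ and $P(\alpha)=1$.

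## Appendix E. Proof of Theorem 6.1

Both constructions number the nodes. With $b=O(\log n)$, the network can store the diagonal entries to accuracy $n^{-3}$, and the stored values are distinct with probability $1-o(1)$. Pairwise comparisons and a row sum give each node its rank, either among all nodes or within a designated subset. The indicator that a rank equals a given number takes three channels, as in Appendix C.

### E.1 Linear width

Let $\triangle$ be the directed three-cycle. For each $c\in[n]$, let $l_c$ be the node of rank $c$. By a row sum and a column sum, node $i\ne l_c$ stores the finite-valued entries $\tilde Z_{il_c}$ and $\tilde Z_{l_ci}$. The pair $(i,j)$ then computes $\tilde Z_{il_c}\tilde Z_{l_cj}\tilde Z_{ji}$, or zero if $l_c\in\{i,j\}$. This takes $O(1)$ channels for each $c$, and the block sums give $f_\triangle(\tilde Z)$.

The proof of Theorem 4.1(b) now gives accuracy arbitrarily close to $\operatorname{Acc}_k(\mathcal T\cup\{\triangle\})$. It remains to show that this exceeds $\operatorname{Acc}_k$.

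Since $\operatorname{Acc}_k<1$, inequality (5) gives $B>0$. By Kakutani's theorem, product measures with equivalent factors and positive affinity are equivalent. So the posterior probabilities $\pi_1,\dots,\pi_k$ given the tree coordinates are almost surely all positive.

Let $p_j$ be the density of $(Y_{\ell,\triangle})_{\ell}$ given $J=j$. Its inverse covariance matrix has diagonal entry $1$ at position $j$ and $1/(1-q)>1$ at the other positions, with $q$ as in Section 5. So for $i\ne j$ the ratio $p_i/p_j$ is unbounded along the $i$-th coordinate axis. In particular, no $\pi_jp_j$ dominates the others almost everywhere, and

$$\operatorname{Acc}_k(\mathcal T\cup\{\triangle\})=\mathbb E\int\max_j\pi_jp_j(y)\,dy>\mathbb E\max_j\pi_j=\operatorname{Acc}_k.\qquad∎$$

### E.2 Large bandwidth

By invariance, take every $g_\ell$ to be the identity. Fix $\delta>0$ with $7\delta<\min(\varepsilon,\rho)$. We call the non-anomalous graphs *copies*.

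Since $\mathbb E[Z_x\mid A_x]=\sqrt\rho\,\bar A_x$, corresponding entries of $Z$ in two copies have correlation $\rho$. Choose a centered step-function approximation $\hat Z$, of variance one, for which this correlation is at least $\rho-\delta$. For any such function the correlation is at most $\rho$.

**Selecting nodes.** In each graph, *mark* a node if its diagonal entry exceeds the upper $\delta$-quantile of the entry distribution. Put $\gamma=(1+\rho-5\delta)/2$. *Select* a marked node $i$ if

$$n^{-1/2}\sum_{j\text{ unmarked}}\hat Z_{ij}\ge\sqrt{2\gamma\log n}.$$

Condition on the diagonals. With probability $1-o(1)$, the frequency of each combination of marks is within $n^{-1/4}$ of its mean. In particular, at least $\delta^2n/2$ nodes are marked in both of two given copies. Different nodes are now selected independently.

For a node marked in both copies, the two sums have limiting variance $v=1-\delta$ and limiting covariance $c$, where $(1-2\delta)(\rho-\delta)\le c<v$. Thus $v+c\ge1+\rho-4\delta$.

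The summands are independent and bounded, so the Gärtner–Ellis theorem applies at speed $\log n$ with the Gaussian rate function (Dembo and Zeitouni, 1998, Sections 2.3 and 3.7). It shows that a marked node is selected with probability $n^{-\gamma/v+o(1)}$. A node marked in both copies is selected in both with probability $n^{-2\gamma/(v+c)+o(1)}$.

Hence, with probability $1-o(1)$, each graph selects at most $m=\lceil n^{1-\gamma+\delta}\rceil$ nodes, and any two copies share at least $n^{\delta/3}$ selected nodes.

**Comparing graphs.** Threshold each off-diagonal entry at the median of its distribution, obtaining a fair bit. Corresponding bits of two copies agree with probability $1/2+2\vartheta$ for some $\vartheta>0$. Put $h=\lceil\log^2n\rceil$. Call two graphs *linked* if they contain $h$-tuples of distinct selected nodes on which at least a fraction $1/2+\vartheta$ of these bits agree.

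The selection in a graph reads no off-diagonal entry between two of its marked nodes. So the bits on the common selected nodes of two copies are independent of both selections. By the law of large numbers, two copies are linked with probability $1-o(1)$. By Hoeffding's inequality, the anomaly is linked to a given copy with probability at most

$$n^{2h}\exp\big(-2\vartheta^2h(h-1)\big)=o(1).$$

Since $k\ge3$, the anomaly is, with probability $1-o(1)$, the only graph linked to no other.

**The network.** Rank the selected nodes. For each pair of ranks in $[m]^2$, use one channel that keeps the bit on that pair and is zero elsewhere. The block sums then describe the bit matrix on the selected nodes, and $m$ further channels record which ranks are occupied. This takes constant depth and width $O(m^2)=O(n^{1-\rho+7\delta})$.

Number the $2^{O(m^2)}$ possible descriptions, and let the rounding map send description number $d$ to $(k+1)^d$ in one coordinate. The sum of these integers over the $k$ graphs determines the multiset of descriptions. The Siamese term adds the graph's own description, encoded linearly as a binary fraction in $[0,1)$. A final activation reads this number and returns one exactly when the graph is linked to no other. This is the score, and the bandwidth is $O(m^2)$. ∎
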